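# Robust Exact Tracking for TORA Benchmark: A Finite Sum of Sinusoids Must Be Periodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the limit of exact tracking is determined for the rotational position of the undamped TORA, when the reference and the disturbance are generated by finite-dimensional, marginally stable linear systems. Quan and Cai tracked constant references in $(-\pi/2,\pi/2)$ under every such disturbance that avoids the natural frequency. It is proved that a reference can be tracked with a bounded cart, for all spring stiffnesses near the nominal one, if and only if it is periodic and one Fourier coefficient vanishes. For every nonperiodic reference in this class, a dense set of stiffnesses forces a positive tracking error, whatever control is used to keep the cart bounded. Almost every stiffness still permits tracking, but the required stroke has infinite mean over every interval. The main step is to show that the sine of a nonperiodic real trigonometric polynomial has no spectral gap.

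## I. Introduction

The translational oscillator with a rotational actuator (TORA) [1] is a standard test for nonlinear tracking designs. Regulation of its rotational position was studied in [2], [3] through the regulator equations. Quan and Cai [4] bypassed these equations by the additive state decomposition. Their controller reaches a constant set point under any finite sum of sinusoidal disturbances, provided that the natural frequency of the cart is absent. The decomposition was later combined with repetitive control, which is designed for periodic signals [5]. It has also been applied to general smooth references for other plants [6]. One may therefore hope that the TORA admits references as general as the disturbances of [4], again with an isolated exception. This hope is the subject of the present paper.

The obstacle is the undamped zero dynamics. The classical sufficient condition for solving the regulator equations requires hyperbolic zero dynamics [7], and the nonhyperbolic case is treated under nonresonance conditions [8]. In the TORA, a reference $r$ drives the cart through $\sin r$, so integer combinations of the frequencies of $r$ may resonate. This is the familiar source of small divisors [9]. A combination is harmless, however, if its coefficient in $\sin r$ is zero.

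For rationally independent tones, the coefficients are explicit products of Bessel values. In general they are built from infinite sums of such products, of the kind studied as generalized Bessel functions [10], and these sums can cancel. In fact, for references of moderate amplitude, any finite number of new combination tones can be cancelled by adding finitely many tones (*Proposition 1*). The real question is whether some choice of frequencies, amplitudes and phases clears a whole band around the natural frequency.

It is shown here that no nonperiodic choice does so. For references and disturbances that are finite sums of sinusoids and constants, the results are as follows.

- If $r$ is not periodic, the frequencies of $\sin r$ are dense in $\mathbb R$ (*Theorem 1*). No genericity, smallness or Diophantine condition is needed.
- Exact tracking with a bounded cart is possible for all stiffnesses near the nominal one if and only if $r$ is periodic and the nominal plant is not resonant (*Theorems 2, 5*).
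- The set of natural frequencies in an interval that require a stroke above $\varrho$ has measure asymptotic to an explicit constant over $\varrho$. For nonperiodic $r$, this constant is positive on every interval (*Theorem 4*).

The closest impossibility result known to us is that of Bin, Astolfi and Marconi [11]. Their counterexample excludes smooth finite-dimensional regulators under unstructured $C^0$ perturbations of the plant. Here a single physical parameter is perturbed, all inputs are excluded, and the conclusion holds for every nonperiodic reference in the class. *Theorem 1* appears to be new. Its use of Newton polytopes and critical values is in the spirit of the nonvanishing theorem of Duistermaat and van der Kallen [12], although that theorem is not used. The averaging, category and robust control arguments that surround it are classical.

Section II states the problem and a basic inequality. Section III gives the lower bounds, a matching controller and the characterization. Section IV works out an example, and Section V concludes. The longer proofs are in the Appendix.

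## II. Benchmark Problem and Resonance Inequality

### A. Benchmark Problem with Uncertain Spring

Take the normalized model of [1], [4], and let the spring stiffness be $\nu^2$ times its nominal value, where $\nu>0$. The additional spring force acts on the cart in the same way as the disturbance $F_d$. Hence

$$
\begin{aligned}
\dot x_1&=x_2, & \dot x_2&=-x_1+\varepsilon\sin x_3+F,\\
\dot x_3&=x_4, & \dot x_4&=u-\frac{\varepsilon\cos x_3}{1-\varepsilon^2\cos^2x_3}F,
\end{aligned}\tag{1}
$$

where $0<\varepsilon<1$, $F=F_d-(\nu^2-1)x_c$, and $x_c=x_1-\varepsilon\sin x_3$ is the normalized cart displacement. The output is the rotational position $y=x_3$. The model of [4] is the case $\nu=1$. The first two equations give

$$
\ddot x_1=-\nu^2x_c+F_d.\tag{2}
$$

*Assumption 1.* The reference $r$ and the disturbance $F_d$ are linear outputs of a system $\dot w=Sw$ with $S=-S^T\in\mathbb R^{m\times m}$. Equivalently, they are real trigonometric polynomials with arbitrary real frequencies.

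Constant references are counted as periodic.

A *motion* is a solution of (1) on $[0,\infty)$ for some initial state and some locally integrable input. The reference is *trackable at $\nu$* if some motion has $y-r\to0$ with $x_c$ bounded. The *required stroke* $R(\nu)$ is the infimum of $\limsup_{t\to\infty}|x_c(t)|$ over these motions. It is $\infty$ if there is no such motion.

*Remark 1.* The input and the initial state may be chosen with full knowledge of $\nu$, $r$ and $F_d$. A lower bound for all motions therefore applies to every controller, including adaptive, infinite-dimensional and noncausal ones.

### B. Resonance Inequality

Let $\mathcal A$ be the Banach algebra of series $\sum_{\lambda\in\mathbb R} a_\lambda e^{i\lambda t}$ with finite norm $\sum|a_\lambda|$. The *frequencies* of such a series are the $\lambda$ with $a_\lambda\ne0$. If $r\in\mathcal A$, then $\sin r\in\mathcal A$. Write

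$$
\sin r(t)=\sum_\lambda c_\lambda e^{i\lambda t},\qquad
F_d(t)=\sum_\lambda f_\lambda e^{i\lambda t},\qquad
b_\lambda=\varepsilon\lambda^2c_\lambda+f_\lambda.\tag{3}
$$

The *resonant set* is $\mathcal N=\{\lambda>0:b_\lambda\ne0\}$.

*Lemma 1.* Under *Assumption 1*, every motion with bounded $x_c$ satisfies, for each $\lambda\in\mathbb R$,

$$
\lim_{T\to\infty}\frac1T\int_0^T\left[(\nu^2-\lambda^2)x_c-\varepsilon\lambda^2(\sin y-\sin r)\right]e^{-i\lambda t}\,dt=b_\lambda.\tag{4}
$$

Consequently, for each $\lambda>0$,

$$
|\nu^2-\lambda^2|\limsup_{t\to\infty}|x_c|+\varepsilon\lambda^2\limsup_{t\to\infty}|y-r|\ \ge\ \frac\pi2|b_\lambda|.\tag{5}
$$

*Proof.* The function $x_1$ is bounded, and so is $\ddot x_1$ by (2). Hence $\dot x_1$ is bounded. Also by (2),

$$
\frac d{dt}\left[(\dot x_1+i\lambda x_1)e^{-i\lambda t}\right]
=\left[(\lambda^2-\nu^2)x_c+\varepsilon\lambda^2\sin y+F_d\right]e^{-i\lambda t}.
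$$

The left side has mean zero, which gives (4). For (5), multiply (4) by $e^{-i\arg b_\lambda}$ and take real parts. Then use $|\sin y-\sin r|\le|y-r|$ and the fact that $|\cos|$ has mean $2/\pi$. $\square$

## III. Limits of Exact Tracking

By *Lemma 1*, the cart cannot stay bounded during exact tracking when $\nu\in\mathcal N$. In this section, $\mathcal N$ is first shown to be dense for nonperiodic references. The resulting lower bounds are then matched by a controller.

### A. Spectrum of the Nonlinear Term

The following result is stated for a general trigonometric nonlinearity, since the proof is no longer than for the sine.

*Theorem 1.* Let $r$ be a real trigonometric polynomial that is not periodic. Let
$$\varphi(\theta)=\sum_{\sigma\in\Sigma}\varphi_\sigma e^{i\sigma\theta},$$
where $\Sigma\subset\mathbb R\setminus\{0\}$ is finite and nonempty and all $\varphi_\sigma\ne0$. Then the frequencies of $\varphi(r(t))$ are dense in $\mathbb R$. In particular, this holds for $\sin r(t)$.

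*Proof.* See *Appendix A*. $\square$

*Remark 2.* The proof splits each $e^{i\sigma r}$ at a supposed gap and rescales the tones of $r$ so that one edge of their Newton polytope dominates. The split parts converge to meromorphic functions whose poles are saddle points of a single height. For nonperiodic $r$, successive saddle values differ by an irrational rotation, so only finitely many poles occur. A spectral gap is incompatible with so few poles.

### B. Lower Bounds for Nonperiodic References

Recall that a set is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, its complement is uncountable in every interval.

*Theorem 2.* Under *Assumption 1*, suppose that $r$ is not periodic. Then:

i) For a dense set of $\nu>0$, every motion with bounded $x_c$ satisfies
$$\limsup_{t\to\infty}|y-r|\ge\frac\pi2|c_\nu|>0.$$

ii) For every finite $\varrho$, the set $\{\nu:R(\nu)\le\varrho\}$ is nowhere dense. Hence $r$ is trackable only on a meager set of $\nu$.

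iii) For the nominal plant $\nu=1$, the speeds $s>0$ for which $r(st)$ is trackable form a meager set.

*Proof.* The disturbance has finitely many frequencies. By *Theorem 1*, the set
$$\Lambda=\{\lambda>0:c_\lambda\ne0,\ f_\lambda=0\}$$
is therefore dense in $(0,\infty)$. Taking $\nu=\lambda\in\Lambda$ in (5) proves i).

By (5), $R>\varrho$ on a neighborhood of each point of $\Lambda$. This proves ii).

For iii), fix $\lambda\in\Lambda$. The function $\sin r(st)$ has coefficient $c_\lambda$ at the frequency $s\lambda$. If $s\ne1/\lambda$ is close enough to $1/\lambda$, then $f_{s\lambda}=0$. By (5), the required stroke is then at least
$$\frac{\pi\varepsilon s^2\lambda^2|c_\lambda|}{2|1-s^2\lambda^2|}.$$
It thus exceeds any given $\varrho$ on an open dense set of speeds. $\square$

### C. Tracking Controller and Required Stroke

Consider the condition

$$
\sum_{\lambda:\,b_\lambda\ne0}\frac{|b_\lambda|}{|\nu^2-\lambda^2|}<\infty,\tag{6}
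$$

which is understood to fail for $\nu\in\mathcal N$. Since $\sum|c_\lambda|<\infty$, it holds whenever $\nu$ is outside the closure of $\mathcal N$. Under (6), define

$$
x_c^*(t)=\sum_{\lambda:\,b_\lambda\ne0}\frac{b_\lambda}{\nu^2-\lambda^2}e^{i\lambda t}.\tag{7}
$$

*Theorem 3.* Let $r\in\mathcal A$ be real with a bounded set of frequencies, and let $F_d$ be a real trigonometric polynomial. Suppose that (6) holds, $|F_d|\le D$ and $|\nu^2-1|\le D$. Put $\tilde y=y-r$ and apply

$$
u=\ddot r-\dot{\tilde y}-2s-\frac{\mu^2s}{\mu|s|+e^{-5t}},\qquad
s=\tilde y+\dot{\tilde y},\qquad
\mu=\frac{\varepsilon D(1+|x_c|)}{1-\varepsilon^2}.\tag{8}
$$

Then, from every initial state, $\tilde y=O(e^{-t})$, and $x$ and $u$ are bounded.

*Proof.* See *Appendix B*. $\square$

*Remark 3.* The state feedback (8) is a standard robust design; see [13]. It uses neither $\nu$ nor a model of $F_d$. It serves here only to establish feasibility and, unlike the design in [4], does not damp the free oscillation of the cart.

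The next theorem shows that the untrackable values of $\nu$ form a null set. Once the stroke is limited, however, a nonperiodic reference fails on a set of positive measure in every interval.

*Theorem 4.* Under *Assumption 1*, for almost every $\nu>0$, condition (6) holds and $R(\nu)=\sup_t|x_c^*(t)|$. Let $I=[\nu_0,\nu_1]$, where $0<\nu_0<\nu_1$ and $\nu_0,\nu_1\notin\mathcal N$. Then

$$
\lim_{\varrho\to\infty}\varrho\,\operatorname{meas}\{\nu\in I:R(\nu)>\varrho\}
=2\sum_{\lambda\in\mathcal N\cap I}\frac{|b_\lambda|}{\lambda}.\tag{9}
$$

If $r$ is not periodic, this limit is positive and $\int_IR(\nu)\,d\nu=\infty$.

*Proof.* See *Appendix C*. $\square$

### D. Characterization of Robustly Trackable References

The preceding results combine into the main theorem.

*Theorem 5.* Under *Assumption 1*, the following are equivalent.

i) The reference is trackable at every $\nu$ in some neighborhood of $1$.

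ii) A single time-varying state feedback achieves $y-r\to0$ with bounded $x$ and $u$, for every initial state and every $\nu$ in some neighborhood of $1$.

iii) The reference is periodic and $\varepsilon c_1+f_1=0$.

*Proof.* Clearly ii) implies i).

If i) holds, then $r$ is periodic by *Theorem 2*. Moreover, (5) with $\nu=\lambda=1$ gives $b_1=0$. This is iii).

If iii) holds, then $\mathcal N$ lies in the union of an arithmetic progression and a finite set, and $1\notin\mathcal N$. So (6) holds for all $\nu$ near $1$, and *Theorem 3* gives ii). $\square$

*Remark 4.* For constant $r$, condition iii) reads $f_1=0$, which is the frequency restriction of [4].

The finite dimension in *Assumption 1* cannot be dropped, as the following construction shows.

*Proposition 1.* Let $r_0$ be a real trigonometric polynomial with $\|r_0\|_{\mathcal A}\le0.8$. Let $Z=-Z\subset\mathbb R$ contain no frequency of $r_0$. Then there is a real $\eta\in\mathcal A$, with frequencies in $Z$ and $\|\eta\|_{\mathcal A}\le0.2$, such that $\sin(r_0+\eta)$ has no frequency in $Z$.

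*Proof.* See *Appendix D*. $\square$

*Remark 5.* Let $r_0$ be nonperiodic, so that $r_0+\eta$ is nonperiodic as well. If $Z$ is finite, then $r_0+\eta$ still satisfies *Assumption 1*. Thus finitely many added tones cancel any finite list of new combination tones.

Now take $Z=\{\lambda:1-\delta\le|\lambda|\le1+\delta\}$ with $0<\delta<1$, and suppose that it contains no frequency of $r_0$ or $F_d$. By *Theorem 3*, the band-limited reference $r_0+\eta$ is tracked for all $|\nu-1|<\delta$. By *Theorem 1*, every correction that clears such a band and leaves the reference nonperiodic has infinitely many tones.

## IV. Numerical Example

Take $\varepsilon=0.2$ and $F_d=0.02\sin2t$, as in the first simulation of [4]. Add two tones to the set point used there:

$$
r(t)=0.5+0.5\sin(\sqrt2\,t)+0.5\sin(\sqrt6\,t).
$$

This reference stays in $(-\pi/2,\pi/2)$. At $\lambda=k_1\sqrt2+k_2\sqrt6$, the Jacobi–Anger expansion gives

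$$
|c_\lambda|=|J_{k_1}(0.5)J_{k_2}(0.5)|\times
\begin{cases}\sin0.5,&k_1+k_2\text{ even},\\ \cos0.5,&k_1+k_2\text{ odd}.\end{cases}
$$

The numbers $\lambda\pm1$ are nonzero algebraic integers in a field of degree four, with conjugates of size $O(1+|k|)$. Hence $|\lambda\pm1|\ge C(1+|k|)^{-3}$ for some $C>0$. So (6) holds at $\nu=1$, and the nominal plant tracks $r$ exactly. At other values of $\nu$, *Lemma 1* gives the following bounds, rounded to two digits.

| $(k_1,k_2)$ | $\nu=k_1\sqrt2+k_2\sqrt6$ | Lower bound on the asymptotic error (rad) |
|---|---|---|
| $(-3,2)$ | $0.656\ldots$ | $1.1\times10^{-4}$ |
| $(4,-2)$ | $0.757\ldots$ | $3.7\times10^{-6}$ |
| $(-1,1)$ | $1.035\ldots$ | $4.4\times10^{-2}$ |
| $(6,-3)$ | $1.136\ldots$ | $1.2\times10^{-9}$ |

A shift of about $3.5\%$ in the natural frequency thus forces an error of about $2.5^\circ$. For $I=[0.95,1.05]$, the limit (9) exceeds $0.011$.

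If the two frequencies are changed to $1.4$ and $2.45$, the reference becomes periodic with fundamental frequency $0.35$. The controller (8) then tracks it for every $\nu\in(0.7,1.05)$.

## V. Conclusions

The rotational tracking problem for the undamped TORA was considered for external signals generated by finite-dimensional, marginally stable linear systems. Within this class, the nonresonant periodic references were shown to be exactly those that remain trackable under small changes of the spring. For every nonperiodic reference, the isolated exceptional frequencies of the set-point problem become a dense set, and the distribution of the required stroke has a tail of order $1/\varrho$.

These results concern exact asymptotic tracking. As the example shows, the errors forced by high-order resonances can be very small. The proof of *Theorem 1* uses compactness and does not estimate the largest coefficient in a given band. Such an estimate remains open.

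## VI. Appendix

### A. Proof of Theorem 1

In this subsection $t$ is complex, a prime denotes $d/dt$, and $\|f\|_\tau=\sup_{\operatorname{Im}t=\tau}|f(t)|$. Three elementary facts are needed first.

*Lemma 2.*

i) Let $f=\sum a_\lambda e^{i\lambda t}$ converge absolutely for all $t\in\mathbb C$. If all its frequencies are at least $a$, then $e^{a\tau}\|f\|_\tau$ is nonincreasing in $\tau$. If all are at most $a$, it is nondecreasing.

ii) Let $H$ be entire and bounded on $|\operatorname{Im}t|\le Y$, where $Y>0$. Then every component of $\{\operatorname{Re}H>c\}$ contains a point with $|\operatorname{Im}t|>Y$.

iii) Let $W$ be entire. Suppose that $W'-qW=\rho$ and $|q|\ge Q>0$ on the disc $|t-t_0|\le a$. Then, with suprema taken over this disc,
$$|W(t_0)|\le\frac2Q\sup|\rho|+2^{1-Qa/2}\sup|W|.$$

*Proof.* i) In the first case, $e^{-iat}f$ is bounded and holomorphic on every upper half-plane. By the Phragmén–Lindelöf principle, its supremum there equals its supremum on the boundary. In the second case, use lower half-planes.

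ii) Suppose that a component lies in the strip. For $\delta>0$, consider the harmonic function
$$\operatorname{Re}H-c-\delta\operatorname{Re}\cosh(t/Y).$$
It is negative on the boundary of the component and for large $|\operatorname{Re}t|$. Hence it is nonpositive on the component. Letting $\delta\to0$ gives a contradiction.

iii) Let $m_j$ be the maximum of $|W|$ on $|t-t_0|\le2j/Q$. Cauchy's estimate and $W=(W'-\rho)/q$ give
$$m_j\le\tfrac12m_{j+1}+Q^{-1}\sup|\rho|,\qquad 0\le j<\lfloor Qa/2\rfloor.$$
Iterating this inequality proves the claim. $\square$

Choose a basis $\omega_1,\dots,\omega_d$ of the additive group generated by the frequencies of $r$. Since $r$ is not periodic, $d\ge2$. The map $k\mapsto\lambda_k=k\cdot\omega$ is injective on $\mathbb Z^d$. Write

$$
ir(t)=\sum_{k\in\mathcal K}\gamma_ke^{i\lambda_kt},\qquad \gamma_k\ne0.
$$

The finite set $\mathcal K$ satisfies $\mathcal K=-\mathcal K$ and spans $\mathbb R^d$. For each $\sigma\in\Sigma$, the Laurent expansion

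$$
\exp\Big(\sigma\sum_{k\in\mathcal K}\gamma_kz^k\Big)=\sum_{k\in\mathbb Z^d}a_k^\sigma z^k
$$

converges absolutely on $(\mathbb C\setminus\{0\})^d$. Suppose, for a contradiction, that $\varphi(r)$ has no frequency in a bounded nonempty interval $(\alpha,\beta)$. This means that

$$
\sum_\sigma\varphi_\sigma a_k^\sigma=0\quad\text{whenever }\alpha<\lambda_k<\beta.\tag{10}
$$

The argument has six parts. Constants denoted by $C$ do not depend on the index $n$ introduced below.

**Part 1. Rescaling toward an edge.**

The convex hull of $\mathcal K$ has the origin in its interior. Thus $\lambda_k\neq0$ at each vertex, and both signs occur. The edge graph of a polytope is connected, so some edge $[k_-,k_+]$ has $\lambda_{k_-}<0<\lambda_{k_+}$.

Since $d\ge2$, this edge is a proper face. Hence there is a linear functional $\ell$ that equals $1$ on the edge and is smaller than $1$ on the rest of $\mathcal K$. For $n=1,2,\dots$, put

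$$
p_n(t)=\sum_{k\in\mathcal K}\gamma_kn^{\ell(k)}e^{i\lambda_kt},\qquad
g(t)=\sum_{k\in\mathcal K,\ \ell(k)=1}\gamma_ke^{i\lambda_kt}.
$$

Then $p_n/n\to g$ and $p_n'/n\to g'$ uniformly on horizontal strips. Moreover,

$$
e^{\sigma p_n(t)}=\sum_ka_k^\sigma n^{\ell(k)}e^{i\lambda_kt}.
$$

Let $v$ be the primitive integer vector in the direction $k_+-k_-$, and let $T=2\pi/\lambda_v$. Every lattice point of the edge has the form $k_-+jv$ with $j\in\mathbb Z$. Therefore

$$
g(t+T)=\kappa g(t),\qquad \kappa=e^{2\pi i\lambda_{k_-}/\lambda_v}.\tag{11}
$$

The vectors $k_-$ and $v$ are independent, because $\ell(k_-)=1$ and $\ell(v)=0$. Hence $\lambda_{k_-}/\lambda_v$ is irrational, and $\kappa$ is not a root of unity.

The extreme frequencies of $g$ have opposite signs. So $|g|$ and $|g'|$ tend to infinity as $|\operatorname{Im}t|\to\infty$, uniformly in $\operatorname{Re}t$. Fix $Y_0>0$, $A>0$ and $Y>Y_0+1$ such that

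$$
\begin{aligned}
|g'|&\ge1&&\text{for }|\operatorname{Im}t|\ge Y_0,\\
|g|&\le A&&\text{for }|\operatorname{Im}t|\le Y_0,\\
|g|&\ge A+1&&\text{for }|\operatorname{Im}t|\ge Y-1.
\end{aligned}\tag{12}
$$

**Part 2. Splitting at the gap and passing to a limit.**

Let $\chi$ be the continuous function equal to $0$ on $(-\infty,\alpha]$, equal to $1$ on $[\beta,\infty)$, and affine in between. Define

$$
U_n^\sigma(t)=\sum_k\chi(\lambda_k)a_k^\sigma n^{\ell(k)}e^{i\lambda_kt},\qquad
L_n^\sigma=U_n^\sigma-e^{\sigma p_n}.
$$

The frequencies of $U_n^\sigma$ are at least $\alpha$, and those of $L_n^\sigma$ are at most $\beta$. The two functions satisfy the same differential equation:

$$
(U_n^\sigma)'-\sigma p_n'U_n^\sigma=(L_n^\sigma)'-\sigma p_n'L_n^\sigma=:\rho_n^\sigma.\tag{13}
$$

The first expression bounds the frequencies of $\rho_n^\sigma$ from below, and the second bounds them from above. So they lie in an interval $[-B,B]$ independent of $n$.

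Set

$$
M_n=\max_{\sigma\in\Sigma}\max\left\{\|U_n^\sigma\|_Y,\ \|L_n^\sigma\|_{-Y}\right\}.
$$

This number is positive, since $U_n^\sigma$ and $L_n^\sigma$ are distinct entire functions. *Lemma 2* i) and Cauchy's estimate give $\|\rho_n^\sigma\|_{Y+1}\le CnM_n$. By *Lemma 2* i) again,

$$
\begin{gathered}
\|U_n^\sigma\|_\tau\le M_ne^{-\alpha(\tau-Y)},\qquad
\|L_n^\sigma\|_{-\tau}\le M_ne^{\beta(\tau-Y)}\qquad(\tau\ge Y),\\
\|\rho_n^\sigma\|_\tau\le CnM_ne^{B|\tau|}\qquad(\tau\in\mathbb R).
\end{gathered}\tag{14}
$$

For each $n$, choose a point $t_n\pm iY$, with $t_n$ real, at which one of the functions defining $M_n$ has modulus at least $M_n/2$. Translate all functions with index $n$ by $t_n$, and pass to a subsequence on which each $e^{i\omega_jt_n}$ converges.

The limit of the translated $p_n/n$ is again denoted by $g$. It is a limit of real translates of the former $g$, so (11) and (12) still hold. The frequencies of all the series, and (13) and (14), are unaffected. Along a further subsequence, for a fixed $\sigma_0$, one of the following holds for all $n$:

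$$
|U_n^{\sigma_0}(iY)|\ge M_n/2\qquad\text{or}\qquad|L_n^{\sigma_0}(-iY)|\ge M_n/2.\tag{15}
$$

By (14) and Montel's theorem, we may also assume that

$$
\frac{\rho_n^\sigma}{nM_n}\to\rho^\sigma\ \text{ locally uniformly on }\mathbb C,\qquad
\frac{\log M_n}{n}\to h\in[-\infty,\infty].
$$

Each $\rho^\sigma$ is entire and bounded on horizontal strips. Define the meromorphic functions

$$
\Phi^\sigma=-\frac{\rho^\sigma}{\sigma g'}.
$$

Let $W_n$ denote either the sequence $U_n^\sigma$ or the sequence $L_n^\sigma$. On an open set where $W_n/M_n$ is uniformly bounded, Cauchy's estimate gives $W_n'/(nM_n)\to0$. Dividing (13) by $nM_n$ then shows that $W_n/M_n\to\Phi^\sigma$ at the points of that set where $g'\ne0$. In particular,

$$
\frac{U_n^\sigma}{M_n}\to\Phi^\sigma\ \text{ for }\operatorname{Im}t>Y,\qquad
\frac{L_n^\sigma}{M_n}\to\Phi^\sigma\ \text{ for }\operatorname{Im}t<-Y.\tag{16}
$$

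**Part 3. Estimates inside the strip.**

Fix $\sigma$, omit it as a superscript, and put $G=\operatorname{Re}(\sigma g)$. For $c<G(t)$, let $\Omega(t,c)$ be the component of $\{G>c\}$ containing $t$. Call it *upper* if it meets $\{\operatorname{Im}t>Y\}$, and *lower* if it meets $\{\operatorname{Im}t<-Y\}$. By *Lemma 2* ii), it is at least one of the two.

If $\Omega(t,c)$ is upper, then on a neighborhood of $t$, for all large $n$,

$$
|U_ne^{-\sigma p_n}|\le M_ne^{-nc}.\tag{17}
$$

To see this, take a small closed disc about $t$ in $\Omega(t,c)$. Join it, by a polygonal path in $\Omega(t,c)$, to a point $t^*$ with $\operatorname{Im}t^*>Y$. On the disc and the path, $\operatorname{Re}(\sigma p_n)\ge nc'$ for some $c'>c$ and all large $n$. Integrate
$$(U_ne^{-\sigma p_n})'=\rho_ne^{-\sigma p_n}$$
from $t^*$ and use (14). This gives the bound $CnM_ne^{-nc'}$, which implies (17). In the same way, (17) holds for $L_n$ if $\Omega(t,c)$ is lower.

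Call the point $t$ *upper* if $\Omega(t,c)$ is upper for every $c<G(t)$, and define *lower* points likewise. Since $\Omega(t,c)$ shrinks as $c$ increases, every point is upper or lower.

Say that $W_n$ is *small at $t$* if, for every $\delta>0$, there is a neighborhood of $t$ on which $|W_n|\le M_ne^{\delta n}$ for all large $n$. Three consequences of (17) will be used.

*(a) If $\Omega(t,c)$ is both upper and lower, then $c\le h$.*

Indeed, at $t$ we have $1=|(U_n-L_n)e^{-\sigma p_n}|\le2M_ne^{-nc}$ for large $n$.

*(b) The sequence $U_n$ is small at upper points, and $L_n$ is small at lower points.*

Apply (17) with $c=G(t)-\delta/2$, on a neighborhood where $G<G(t)+\delta/4$.

*(c) If $W_n$ is small at every point of a disc centered at $t_0$, then $\Phi$ has no pole at $t_0$. If also $g'(t_0)\ne0$, then $W_n(t_0)/M_n\to\Phi(t_0)$.*

Choose in the disc a closed annulus about $t_0$, of width $2a$, that contains no zero of $g'$. On it, $|\sigma p_n'|\ge q_0n$ for some $q_0>0$ and all large $n$. By compactness, $|W_n|\le M_ne^{q_0an/4}$ on the annulus for large $n$.

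Since $1/4<(\log2)/2$, *Lemma 2* iii) and (14) give $|W_n|\le CM_n$ on the middle circle. The maximum principle extends this bound to the interior of that circle. By Part 2, $W_n/M_n\to\Phi$ there, away from the zeros of $g'$. So $\Phi$ is bounded near $t_0$, and (c) follows.

**Part 4. The function $\Phi^{\sigma_0}$ is not identically zero.**

We show that every $t$ with $\operatorname{Im}t\ge Y-1$ is upper. Let $\zeta(s)$ be the following unit-speed path. It starts at $\sigma g(t)$, follows a shortest arc of the circle $|\zeta|=|\sigma g(t)|$ to the positive real axis, and then follows that axis to $+\infty$. Along it, $\operatorname{Re}\zeta$ and $|\zeta|$ are nondecreasing.

Solve
$$\frac{dz}{ds}=\frac{1}{\sigma g'(z)}\frac{d\zeta}{ds},\qquad z(0)=t.$$
Then $\sigma g(z(s))=\zeta(s)$. By (12), the solution cannot reach $\operatorname{Im}z=Y_0$ and has bounded speed. It therefore exists for all $s\ge0$. Since $|g(z(s))|\to\infty$, we have $\operatorname{Im}z(s)\to\infty$. As $G$ is nondecreasing along this path, $t$ is upper.

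Likewise, every $t$ with $\operatorname{Im}t\le-Y+1$ is lower. By (b), (c) and (15), $|\Phi^{\sigma_0}|\ge1/2$ at one of the points $\pm iY$.

**Part 5. The pole sets of the $\Phi^\sigma$ are finite and pairwise disjoint.**

First, a pole $t_0$ of $\Phi$ must satisfy $G(t_0)=h$. There are two cases to exclude.

- Suppose that $G(t_0)<h$. On a small disc about $t_0$, we have $|U_n-L_n|=|e^{\sigma p_n}|\le M_n$ for large $n$. By (b), one of the two sequences is small at each point of the disc, and hence both are. By (c), there is no pole.
- Suppose that $G(t_0)>h$, and choose $c$ with $h<c<G(t_0)$. By (a), $\Omega(t_0,c)$ is not both upper and lower. If it is not lower, none of its points is lower, so all of them are upper. If it is not upper, all its points are lower. In either case, (b) and (c) exclude a pole.

Second, $h>0$. The set $X=\{g\ne0\}$ is connected, since its complement is discrete. Let $X_\pm$ consist of those $t\in X$ that can be joined to $\{\pm\operatorname{Im}z>Y\}$ by a path in $X$ on which

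$$
\left|\arg\frac{g(z)}{g(t)}\right|<\frac\pi4.\tag{18}
$$

Both sets are open, and both are nonempty by (12). They also cover $X$. Indeed, (18) holds throughout the component of $\{z:\operatorname{Re}(g(z)^2/g(t)^2)>0\}$ containing $t$, and *Lemma 2* ii) applies to this component.

By connectedness, some $t$ lies in $X_+\cap X_-$. So there is a path from $\{\operatorname{Im}z<-Y\}$ to $\{\operatorname{Im}z>Y\}$ on which (18) holds.

The powers of $\kappa$ are dense in the unit circle. Choose $j$ with $|\arg(\sigma\kappa^jg(t))|<\pi/4$, and translate the path by $jT$. By (11), $G>0$ on the translated path. By compactness, $G>c$ on it for some $c>0$. Now (a) gives $h\ge c>0$.

Finally, every pole of $\Phi^\sigma$ is a zero of $g'$. By (11) and (12), these zeros form finitely many progressions $t_0+T\mathbb Z$. Along one progression, the values of $g$ are $\kappa^jg(t_0)$. They are either all zero or distinct points of a circle. Thus at most two of them satisfy $\sigma\operatorname{Re}g=h$, and $\Phi^\sigma$ has finitely many poles.

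Since $h>0$, the equation $\sigma\operatorname{Re}g(t_0)=h$ cannot hold for two different values of $\sigma$. The pole sets are therefore disjoint.

**Part 6. Every $\Phi^\sigma$ is identically zero.**

Surround the zeros of $g'$ by disjoint discs of one small radius. By (11) and (12), $|g'|$ is bounded away from zero outside these discs. So each $\Phi^\sigma$ is bounded on the strip $|\operatorname{Im}t|\le Y+1$ outside the discs. By the maximum principle, the same bound holds in every disc without a pole, that is, in all but finitely many.

Now use the gap. By (10), the frequencies of $\sum_\sigma\varphi_\sigma U_n^\sigma$ are at least $\beta$, and those of $\sum_\sigma\varphi_\sigma L_n^\sigma$ are at most $\alpha$. Put

$$
\Psi(t)=e^{-i(\alpha+\beta)t/2}\sum_\sigma\varphi_\sigma\Phi^\sigma(t).
$$

*Lemma 2* i) and (16) give

$$
|\Psi(t)|\le Ce^{-(\beta-\alpha)|\operatorname{Im}t|/2}\qquad\text{for }|\operatorname{Im}t|>Y.
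$$

Multiply $\Psi$ by a nonzero polynomial that cancels its finitely many poles. The product is entire and has polynomial growth, so it is a polynomial. It tends to zero along the imaginary axis, so it vanishes. Hence $\sum_\sigma\varphi_\sigma\Phi^\sigma\equiv0$.

The pole sets are disjoint and all $\varphi_\sigma\ne0$. It follows that each $\Phi^\sigma$ is entire, and hence bounded on $|\operatorname{Im}t|\le Y+1$.

To finish, consider the kernel

$$
K(z)=\frac{e^{i\beta z}-e^{i\alpha z}}{2\pi(\beta-\alpha)z^2}.
$$

All horizontal lines below are oriented from left to right. For real $a$ and $\tau>0$, the residue theorem gives
$$\int_{\operatorname{Im}z=\tau}\frac{e^{-iaz}}{z^2}\,dz=-2\pi\max\{a,0\}.$$
Therefore, for all real $\lambda$ and $\tau$,

$$
\int_{\operatorname{Im}s=\tau}K(t-s)e^{i\lambda s}\,ds=\chi(\lambda)e^{i\lambda t}\qquad\text{if }\operatorname{Im}t>\tau.
$$

Integrate the series for $U_n^\sigma$ and $L_n^\sigma$ term by term, and use $\chi^2-\chi(\chi-1)=\chi$. For $\operatorname{Im}t>Y+1$, this yields

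$$
U_n^\sigma(t)=\int_{\operatorname{Im}s=Y+1}K(t-s)U_n^\sigma(s)\,ds-\int_{\operatorname{Im}s=-Y-1}K(t-s)L_n^\sigma(s)\,ds.
$$

Divide by $M_n$. By (14), (16) and dominated convergence,

$$
\Phi^\sigma(t)=\left(\int_{\operatorname{Im}s=Y+1}-\int_{\operatorname{Im}s=-Y-1}\right)K(t-s)\Phi^\sigma(s)\,ds.
$$

Between the two lines, the integrand is holomorphic and is $O(|s|^{-2})$ at infinity. The right side is therefore zero by Cauchy's theorem. Hence every $\Phi^\sigma$ vanishes identically, which contradicts Part 4. $\square$

### B. Proof of Theorem 3

Substituting (8) into (1) gives

$$
\dot s=-2s-\frac{\varepsilon\cos x_3}{1-\varepsilon^2\cos^2x_3}F-\frac{\mu^2s}{\mu|s|+e^{-5t}}.
$$

The middle term has modulus at most $\mu$. Thus $V=s^2/2$ satisfies

$$
\dot V\le-4V+\frac{\mu|s|e^{-5t}}{\mu|s|+e^{-5t}}\le-4V+e^{-5t}.
$$

Hence $s=O(e^{-2t})$. Since $\dot{\tilde y}=-\tilde y+s$, both $\tilde y$ and $\dot{\tilde y}$ are $O(e^{-t})$. The closed loop is locally Lipschitz, and by (2) the pair $(x_1,x_2)$ obeys a linear equation with bounded forcing. So the solution exists for all $t\ge0$.

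Let $x_1^*=x_c^*+\varepsilon\sin r$. By (3) and (7), its coefficient at $\lambda$, multiplied by $-\lambda^2$, equals the coefficient of $-\nu^2x_c^*+F_d\in\mathcal A$. Hence $x_1^*$ is twice differentiable, has bounded derivatives, and satisfies $\ddot x_1^*=-\nu^2x_c^*+F_d$.

The difference $z=x_1-x_1^*$ then obeys

$$
\ddot z+\nu^2z=\varepsilon\nu^2(\sin y-\sin r).
$$

The right side is integrable on $[0,\infty)$. By variation of constants, $z$ and $\dot z$ are bounded, and so is $x$. The last term of $u$ in (8) has modulus at most $\mu$, so $u$ is bounded as well. $\square$

### C. Proof of Theorem 4

**Part 1. A tail estimate.**

Choose a basis $\omega$ of the group $\Gamma$ generated by the frequencies of $r$ and $F_d$. The numbers $c_{k\cdot\omega}$ are the Fourier coefficients of an analytic function on a torus, so they decay exponentially in $|k|$. Hence $\sum|b_\lambda|^{1/2}<\infty$.

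For a finite set $\mathcal F\subset\mathcal N$, put

$$
\Theta_{\mathcal F}(\nu)=\sum_{\lambda\in\mathcal N\setminus\mathcal F}\frac{2|b_\lambda|}{|\nu^2-\lambda^2|},\qquad
q_{\mathcal F}=\sum_{\lambda\in\mathcal N\setminus\mathcal F}|b_\lambda|^{1/2}.
$$

Suppose that $\nu\in I$ satisfies $|\nu-\lambda|\ge2q_{\mathcal F}|b_\lambda|^{1/2}/(\nu_0\varrho)$ for all $\lambda\in\mathcal N\setminus\mathcal F$. Then $\Theta_{\mathcal F}(\nu)\le\varrho$. Adding the lengths of the excluded intervals gives

$$
\operatorname{meas}\{\nu\in I:\Theta_{\mathcal F}(\nu)>\varrho\}\le\frac{4q_{\mathcal F}^2}{\nu_0\varrho}.\tag{19}
$$

Taking $\mathcal F=\emptyset$ and $\varrho\to\infty$ shows that (6) holds almost everywhere.

**Part 2. The required stroke.**

Let $\nu\notin\Gamma$ satisfy (6). Set $y=r$ and $x_1=x_1^*$, and let the last equation of (1) determine $u$. This is a motion, so $R(\nu)\le\sup|x_c^*|$.

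Conversely, take any motion with $y-r\to0$ and $x_c$ bounded. The product of Fejér kernels

$$
K_N(t)=\sum_k\prod_j\max\{1-|k_j|/N,0\}\,e^{ik\cdot\omega t}
$$

is nonnegative and has mean one. So the mean over $s\ge0$ of $x_c(s)K_N(t-s)$ has modulus at most $\limsup|x_c|$. By (4), this mean exists and equals the series (7) with the Fejér weights inserted. Letting $N\to\infty$ gives $|x_c^*(t)|\le\limsup|x_c|$.

Thus $R(\nu)=\sup|x_c^*|$ almost everywhere. In particular, $R$ is Lebesgue measurable.

**Part 3. The limit.**

Let $R_{\mathcal F}(\nu)$ be the supremum norm of the part of (7) with $|\lambda|\in\mathcal F\cup\{0\}$. Near each $\lambda\in\mathcal F\cap I$,

$$
R_{\mathcal F}(\nu)=\frac{|b_\lambda|}{\lambda|\nu-\lambda|}+O(1).
$$

Away from these points, $R_{\mathcal F}$ is bounded on $I$. Therefore

$$
\varrho\,\operatorname{meas}\{\nu\in I:R_{\mathcal F}(\nu)>\varrho\}\to m_{\mathcal F}:=2\sum_{\lambda\in\mathcal F\cap I}\frac{|b_\lambda|}\lambda.
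$$

By Part 2, $|R-R_{\mathcal F}|\le\Theta_{\mathcal F}$ almost everywhere. Fix $0<\delta<1$. By (19), all limit points of $\varrho\operatorname{meas}\{\nu\in I:R(\nu)>\varrho\}$ lie between

$$
\frac{m_{\mathcal F}}{1+\delta}-\frac{4q_{\mathcal F}^2}{\nu_0\delta}
\qquad\text{and}\qquad
\frac{m_{\mathcal F}}{1-\delta}+\frac{4q_{\mathcal F}^2}{\nu_0\delta}.
$$

Let $\mathcal F$ increase to $\mathcal N$, and then let $\delta\to0$. This proves (9).

If $r$ is not periodic, then $\mathcal N\cap I\ne\emptyset$ by *Theorem 1*. The limit is then positive, and

$$
\int_IR\,d\nu=\int_0^\infty\operatorname{meas}\{\nu\in I:R(\nu)>\varrho\}\,d\varrho=\infty.\qquad\square
$$

### D. Proof of Proposition 1

Let $\Pi$ be the projection of $\mathcal A$ that keeps the frequencies in $Z$. It has norm at most one and preserves real functions. Consider the complete set of real $\eta$ with $\Pi\eta=\eta$ and $\|\eta\|_{\mathcal A}\le0.2$. On it, define

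$$
\mathcal T\eta=\Pi\left[(r_0+\eta)-\sin(r_0+\eta)\right].
$$

Since $\|r_0+\eta\|_{\mathcal A}\le1$, the power series of the sine gives $\|\mathcal T\eta\|_{\mathcal A}\le\sinh1-1<0.2$. It also shows that $\mathcal T$ has Lipschitz constant at most $\cosh1-1<1$. So $\mathcal T$ has a fixed point $\eta$. As $\Pi r_0=0$, the equation $\mathcal T\eta=\eta$ reads $\Pi\sin(r_0+\eta)=0$. $\square$
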